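# Stable memory forces weight symmetry in noisy gated-linear dendritic microcircuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits learn without separate phases, but their link to backpropagation assumes that top-down weights mirror bottom-up weights. We tie this symmetry to a more basic requirement: synapses that are always plastic should not drift when there is nothing to learn. We study the circuit of Sacramento et al. (2018) with membrane noise, instantaneous interneurons, balanced apical weights, and threshold-linear cells whose active set is fixed during each stimulus.

For stationary activity without a teacher, we prove that mean plasticity vanishes if and only if the interneurons reproduce the bottom-up predictions and the weights between co-active cells are symmetric, up to noise variances. We then prove that the ordinary bottom-up rule creates this symmetry. In a self-predicting circuit with slow plasticity, long presentations, a weak teacher and regularly co-active cells, the asymmetry decays exponentially to an arbitrarily small level, with high probability. This holds at any depth and feedback strength and from any bottom-up weights, including unstable ones. It needs no weight decay and no additional rule. If a slow Hebbian rule is added at the top-down synapses, all layers follow gradient descent in a joint limit of these conditions, while the weights stay bounded.

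## 1 Introduction

Backpropagation (backprop; Rumelhart et al., 1986) sends errors down a network through the transposes of its forward weights. A synapse cannot read the strength of a distant synapse, and this has long been an argument against backprop in the brain (Grossberg, 1987; Crick, 1989). There are two usual responses. One accepts random feedback and gives up the gradient (Lillicrap et al., 2016). The other adds a mechanism whose purpose is to make the two pathways agree.

Sacramento et al. (2018) proposed a circuit in which interneurons cancel the predictable part of the top-down input, leaving an error in the apical dendrites. Its plasticity is never switched off. Their analysis has two separate parts. Without a teacher, a noise-free *self-predicting* circuit does not change its weights. With a teacher, it approximates backprop, provided that the feedback is weak and symmetric. They also note that background noise leaves the average prediction error at zero.

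A weight, however, changes with the product of this error and the presynaptic rate. Noise travels around the loop between layers and correlates the two factors. A circuit without phases therefore faces a question that comes before learning: which weights can it keep?

Here we show that the answer connects the two parts of their analysis. We work with threshold-linear cells whose active set is fixed during each stimulus, instantaneous interneurons and balanced apical weights.

We first prove that, when activity is stationary, the only weights free of drift are self-predicting and symmetric on co-active pairs (Theorem 1). These are the weights for which the circuit computes backprop errors. We then prove that, in the self-predicting state, the drift leads to symmetry from every initial condition (Theorem 2). This requires slow plasticity, long presentations and a teacher that is weak relative to the noise, but it places no bound on the feedback strength. Finally, we add a Hebbian top-down rule and obtain gradient descent in all layers, in a weak-teacher limit and for bounded weights (Theorem 3). The last two conclusions apply to the whole network when connected cells are regularly co-active.

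## 2 Noisy dendritic microcircuits

### 2.1 Neuron and network model

There are $n$ pyramidal cells, numbered so that bottom-up connections go from lower to higher indices. A connected pair $i>j$ has a bottom-up weight $W_{ij}$ and a top-down weight $B_{ji}$. All other entries of $W$ and $B$ are zero. The input $x$ arrives through weights $W^0$ on any given set of connections, and a constant component of $x$ provides thresholds. Layered networks of any depth and width are special cases.

Each cell $i$ has a partner interneuron, which receives the same bottom-up signals through weights $V$ and $V^0$. We make three idealizations.

1. **Gated-linear cells.** During a stimulus, a fixed set $\mathcal A$ of cells is active, including all output cells. The rate of an active cell equals its potential $u_i$. Every other cell is held at $u_i=0$, its partner is silent, and the synapses onto both are not plastic. Choosing the hidden cells in $\mathcal A$ by the signs in the noise-free forward pass gives the responses of a ReLU network. Our results allow any other choice as well.
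2. **Instantaneous interneurons.** An active interneuron sits at its steady state $(1-\mu)v_i^{\rm I}+\mu u_i$, where $v^{\rm I}=Vu+V^0x$ and $0<\mu<1$.
3. **Balanced apical weights.** Each interneuron-to-pyramidal weight is the negative of the corresponding top-down weight, as in the main MNIST experiment of Sacramento et al.

For $i\in\mathcal A$, define the basal and interneuron prediction errors
$$e_i=u_i-(Wu+W^0x)_i,\qquad \delta_i=u_i-(Vu+V^0x)_i ,$$
and set both to zero for $i\notin\mathcal A$. The rates of a cell and its partner differ by $(1-\mu)\delta_i$. We absorb this factor and the conductance ratios into the weights. An active soma then obeys
$$\tau_j\,du_j=\Big[-e_j+\sum_iB_{ji}\delta_i+\beta P_{jj}(y_j-u_j)\Big]dt+\sigma_j\sqrt{2\tau_j}\,d\xi_j .\tag{1}$$
Here $P$ is the diagonal projection onto the output cells, $y$ is the target, and $\beta\ge0$ is the teacher strength. The $\xi_j$ are independent Brownian motions. The time constants $\tau_j>0$ and noise levels $\sigma_j>0$ may differ arbitrarily between cells.

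Presentation $k$ occupies $[t_k,t_{k+1})$, with $t_k=kh$. Its input, target and active set are chosen at time $t_k$ by any procedure that does not anticipate the noise. Cells that become silent are reset to zero, and newly active cells start from zero.

### 2.2 Synaptic learning rules

Basal and pyramidal-to-interneuron synapses follow dendritic predictive plasticity (Urbanczik and Senn, 2014). For the cells above, Eqs. 7 and 8 of Sacramento et al. become
$$\dot W_{ij}=\eta\kappa_{ij}\,e_iu_j,\qquad \dot W^0_{il}=\eta\kappa^0_{il}\,e_ix_l,\tag{2}$$
$$\dot V_{ij}=\eta\tilde\kappa_{ij}\,\delta_iu_j,\qquad \dot V^0_{il}=\eta\tilde\kappa^0_{il}\,\delta_ix_l .\tag{3}$$
The overall learning rate is $\eta$, and each synapse has its own positive factor.

We call the circuit *self-predicting* if $V=W$ and $V^0=W^0$ initially and the factors in (2) and (3) agree. Then $\delta=e$ at all times. The learning rates in the regression experiment of Sacramento et al. are matched in this way.

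Top-down weights may be fixed. We also allow them to change at the end of each presentation by
$$B_{ji}\leftarrow B_{ji}+\eta h\,\kappa^{B}_{ij}\,\langle\delta_i\rangle\langle u_j\rangle,\qquad \kappa^B_{ij}\ge0,\tag{4}$$
where $\langle\cdot\rangle$ is the average over that presentation. The paired inhibitory weight changes by the opposite amount. Rule (4) is an addition to the original model. It is needed only to make all layers learn in Theorem 3, and $\kappa^B=0$ recovers fixed feedback.

### 2.3 Comparison to previous work

Feedback alignment turns the forward weights partly towards fixed feedback weights (Lillicrap et al., 2016). Cheon et al. (2024) found in simulations that training on random inputs and labels has the same effect, and related it to spontaneous activity. This is the closest precedent for Theorem 2. The alignment reported there is approximate.

Other methods use a dedicated mechanism. Kolen and Pollack (1994) give both pathways identical updates and a common decay. Rule (4) is a version of their update without the decay or the equal rates. Weight mirrors inject noise in a separate mode (Akrout et al., 2019), and Ikemoto (2026) estimates the weights from forward fluctuations.

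Closest to our circuit, Max et al. (2024) use noise without phases. They add a filtered top-down rule with decay, which for small noise learns a data average of $\phi'W^T\phi'$, where $\phi$ is the transfer function. Gierlich et al. (2025) use spike timing to detect and remove asymmetry. The idea that noise carries information about reciprocal weights comes from this literature. We show that the existing learning rule already uses this information, that its effect is global, and that it permits no asymmetric resting state.

The link between symmetry and detailed balance is classical (Coolen, 2000). Our symmetric circuit samples the same Gaussian model as linear predictive coding with noise (Oliviers et al., 2024), which explains the easy direction of Theorem 1. The converse is different, because vanishing plasticity constrains far fewer correlations than detailed balance does.

Our energy identity extends the conservation laws of feedback alignment (Baldi et al., 2018; Robertson and Koyejo, 2023). The proofs also use the determinant inequality of Ostrowski and Taussky (1951) and the perturbed test function method (Kushner, 1984).

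## 3 Results

We measure each potential in units of its own noise. This replaces $u_j$ by $u_j/\sigma_j$, $W_{ij}$ by $W_{ij}\sigma_j/\sigma_i$ and $B_{ji}$ by $B_{ji}\sigma_i/\sigma_j$, with corresponding changes to the other weights and the targets. Equations (1)–(4) keep their form, with rescaled learning rates. From now on $\sigma_j=1$. The asymmetry is
$$\Delta=W-B^T .$$
In the original units, $\Delta_{ij}=0$ means $\sigma_j^2W_{ij}=\sigma_i^2B_{ji}$.

A subscript $\mathcal A$ denotes restriction to the active cells. Put
$$m=|\mathcal A|,\qquad F=I-W_{\mathcal A},\qquad G=I-B_{\mathcal A},\qquad b=(W^0x)_{\mathcal A},$$
and let $\boldsymbol\tau$ be the diagonal matrix of active time constants. When $\delta=e$, the active cells obey
$$e=Fu-b,\qquad \boldsymbol\tau\,du=[-Ge+\beta P(y-u)]\,dt+(2\boldsymbol\tau)^{1/2}d\xi .\tag{5}$$

The feedforward response is $\bar u=F^{-1}b$, and its loss is $\ell=\frac12|P(y-\bar u)|^2$. Backprop computes
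$$e^{\rm bp}=F^{-T}P(y-\bar u),\qquad -\frac{\partial\ell}{\partial W_{ij}}=e^{\rm bp}_i\bar u_j,\qquad -\frac{\partial\ell}{\partial W^0_{il}}=e^{\rm bp}_ix_l .\tag{6}$$
By (5), the stationary mean of $e$ is $\beta G^{-1}P(y-\bar u)+O(\beta^2)$. If $\Delta_{\mathcal A}=0$, this equals $\beta e^{\rm bp}+O(\beta^2)$ at any feedback strength.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. All proofs are in the supplementary material (SM).

### 3.1 Only symmetric weights are free of drift

Turn off the teacher and hold all weights fixed, at arbitrary values. Take finitely many patterns $(x,\mathcal A)$, each with positive probability. The *drift* of a synapse is the stationary mean of its update (2) or (3), averaged over the patterns.

**Theorem 1.** *Suppose that, for each pattern, (1) with $\beta=0$ has a stationary law with finite second moments. All drifts vanish if and only if every pattern satisfies both*

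*(a) $V_{\mathcal A}=W_{\mathcal A}$ and $(V^0x)_{\mathcal A}=(W^0x)_{\mathcal A}$;*

*(b) $\Delta_{\mathcal A}=0$.*

*Moreover, for each pattern satisfying (a),*
$$\sum_{i>j}\Delta_{ij}\,\mathrm E[e_iu_j]=m-\mathrm E|e|^2\le-\psi,\tag{7}$$
*where*
$$\psi=\frac{3}{10}\,\frac{|\Delta_{\mathcal A}|^2}{K^2},\qquad K=\|G\|+\sqrt{\tau_{\max}/\tau_{\min}}\,\|F\| .$$

For two active cells with equal time constants, $W_{21}=w$ and $B_{12}=a$, a direct calculation gives
$$\mathrm E[e_2u_1]=\frac{a-w}{2+aw}$$
throughout the stable region $aw>-2$. Inequality (7) extends this restoring force to every network. Depth and width enter its constant only through two operator norms. Every pattern contributes with the same sign, so averaging over stimuli cannot cancel the drift.

The interneurons explain why the inequality holds. Cancellation makes the recurrent matrix in (5) equal to $GF$, a product of triangular matrices with determinant one. Noise therefore fills at least as much volume as it would in the feedforward network. It follows that $\mathrm E|e|^2\ge m$, and equality turns out to require symmetry.

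### 3.2 Bottom-up plasticity establishes symmetry from any initial weights

Theorem 1 assumes stationary activity. Strong random feedback can make the circuit unstable, and then there is no stationary law to average over. We now treat the joint stochastic dynamics of potentials and weights, with no stability assumption. Define
$$H=\sum_{i>j}\frac{\Delta_{ij}^2}{2\kappa_{ij}}+\frac\eta2\,u\cdot\boldsymbol\tau u ,$$
where the sum runs over connected pairs. A small value of $H$ implies a small asymmetry.

A trajectory is *$(p,\Theta)$-co-active* if, in every interval of length $\Theta$, each connected pair is active together for at least a fraction $p>0$ of the time. Linear networks satisfy this with $p=1$. Some such condition is necessary, since the weights of a pair that is never co-active cannot change.

**Theorem 2.** *Fix the connections, time constants and learning-rate factors of a self-predicting circuit, with $\kappa^B=0$ allowed. Let $R\ge1$ bound $H(0)$, $|B(0)|$, $|W^0(0)|$ and all $|x|,|y|$. There is $c>0$, depending only on these fixed parameters and $R$, with the following property.*

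*For all $T,\varepsilon>0$ there are $\varepsilon_0>0$ and $C_0$ such that, if $\beta,\,1/h,\,\eta h\le\varepsilon_0$, then with probability at least $1-C_0\eta h$ the following hold for all $t\le T/\eta$.*

*(i) The weights $B$ and $W^0$ stay within $\varepsilon$ of their initial values, and*
$$H(t)+c\,\eta\int_0^t|\Delta_{\mathcal A}|^2ds\le H(0)+\varepsilon .$$

*(ii) If the trajectory is $(p,\Theta)$-co-active with $\eta\Theta\le\varepsilon_0$, then*
$$H(t)\le e^{-\nu\eta t}H(0)+\varepsilon,\qquad \nu=2cp\min_{ij}\kappa_{ij}.$$

Since $R$ is arbitrary, this covers every initial $W$ and $B$. The noise levels, the time constants and the learning rates of different pyramidal synapses need not be matched.

With fixed feedback, Theorem 2 is also a statement about forgetting. The weights between pyramidal cells approach $B^T$, whatever they stored before. A solution found by feedback alignment under a strong teacher is therefore not retained when the teacher is removed, unless it was already symmetric.

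### 3.3 Hebbian top-down plasticity yields gradient descent in all layers

The same mechanism allows the bottom-up weights to follow slow changes in $B$. Let $\theta=(B^T,W^0)$. Write $\nabla\ell_t(\theta)$ for the gradient (6) of the feedforward network with weights $\theta$, at the stimulus and active set of time $t$. Let $\mathsf K$ multiply each component by its factor $\kappa^B_{ij}$ or $\kappa^0_{il}$.

**Theorem 3.** *In the setting of Theorem 2, fix $T,p>0$ and assume $(p,\Theta)$-co-activity. Let $t_*$ be the smaller of $T/(\eta\beta)$ and the first time at which $|B|$ or $|W^0|$ exceeds $R$. Take any limit in which*
$$\beta\to0,\qquad \beta^2h\to\infty,\qquad \eta h/\beta\to0,\qquad \eta\Theta\to0 .$$
*Then, in probability and for every $T_0>0$,*
$$\sup_{T_0/(\eta\beta)\le t<t_*}|W(t)-B(t)^T|\to0,$$
$$\sup_{t<t_*}\Big|\theta(t)-\theta(0)+\eta\beta\int_0^t\mathsf K\,\nabla\ell_s(\theta(s))\,ds\Big|\to0 .$$

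A supremum over an empty interval is taken to be zero. After a transient that is short on the time scale of learning, the feedforward network follows backprop, with a constant learning rate for each synapse. The teacher and rule (2) stay on throughout, and $\kappa^B$ need not be related to $\kappa$. If $\kappa^B=0$, the input weights alone perform gradient descent, through deeper layers that are held at $B^T$.

## 4 Conclusions

In the circuit studied here, weight symmetry is necessary for keeping a memory under ongoing plasticity, and the bottom-up rule supplies it. Random feedback and exact backprop are thus the beginning and the end of one process.

The model places lasting memory in the top-down and input synapses. It predicts that a persistent change in a balanced apical connection will slowly appear in the reciprocal basal synapse. It also predicts that the summed variance of the somato-dendritic errors, in units of each cell's own noise, is smallest at symmetry.

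The results have clear limits. Threshold crossings within a presentation, curved transfer functions, interneuron membrane lag and the homeostatic apical rule of Sacramento et al. all add terms that we have not analyzed. The necessity of symmetry concerns the instantaneous product in (2). Filtering that product leaves its mean unchanged, but filtering its factors separately gives a different rule. Finally, the threshold $\varepsilon_0$ in Theorem 2 depends on the circuit and is not explicit.

---

# Supplementary Material

## Supplementary analysis

We first prove a matrix inequality and deduce Theorem 1. We then convert the inequality into a test function that remains valid for unstable weights, and use it to prove Theorems 2 and 3.

**Asymmetry increases the error variance.**

**Lemma 1.** *Let $\Sigma$ be positive semidefinite and satisfy*
$$\boldsymbol\tau^{-1}GF\,\Sigma+\Sigma\,(GF)^T\boldsymbol\tau^{-1}=2\boldsymbol\tau^{-1}.\tag{8}$$
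*Then $\operatorname{Tr}(GF\Sigma)=m$, and $S=F\Sigma F^T$ satisfies $\operatorname{Tr}S\ge m+\psi$.*

*Proof.* Put $Z=GF\Sigma-I$ and $\Omega=\boldsymbol\tau^{-1/2}Z\boldsymbol\tau^{1/2}$. Equation (8) says that $\Omega$ is antisymmetric. Hence $\operatorname{Tr}Z=0$, which is the first claim.

Let $\omega_1,\dots,\omega_m$ be the singular values of $\Omega$. We have $\det F=\det G=1$ and $(I+\Omega)^T(I+\Omega)=I+\Omega^T\Omega$. Since $\det\Sigma\ge0$,
$$\det S=\det\Sigma=\det(I+\Omega)=\prod_i(1+\omega_i^2)^{1/2}.$$
The eigenvalues $s_i$ of $S$ are therefore positive, and
$$\operatorname{Tr}S-m=\sum_i(s_i-1-\log s_i)+\frac12\sum_i\log(1+\omega_i^2).$$

For a matrix $Y$ with singular values $\lambda_i$, define $\Phi(Y)=\sum_i\min(1,\lambda_i^2)$. We use the scalar inequalities
$$s-1-\log s\ge(1-\log2)\min\big(1,(s-1)^2\big),$$
$$\log(1+\omega^2)\ge(\log 2)\min(1,\omega^2).$$
The first holds because $(s-1-\log s)/(s-1)^2$ is decreasing and its numerator increases for $s\ge2$. The second follows from concavity and monotonicity of the logarithm. Both $1-\log2$ and $\frac12\log2$ exceed $3/10$, so
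$$\operatorname{Tr}S-m\ge\tfrac3{10}\,[\Phi(I-S)+\Phi(\Omega)].\tag{9}$$

By the Eckart–Young theorem on best low-rank approximation,
$$\Phi(Y)=\min_{Y'}\big(|Y-Y'|^2+\operatorname{rank}Y'\big).$$
This formula has two consequences. Multiplying $Y$ on either side by a matrix of operator norm at most one does not increase $\Phi$. Also, $\Phi(aY_1+(1-a)Y_2)\le\Phi(Y_1)+\Phi(Y_2)$ for $a\in[0,1]$, because the squared norm is convex and rank is subadditive.

Now $GS=(I+Z)F^T$, and so
$$\Delta_{\mathcal A}^T=G-F^T=G(I-S)+\boldsymbol\tau^{1/2}\,\Omega\,\boldsymbol\tau^{-1/2}F^T .$$
Divide by $K$ and apply the two properties with $a=\|G\|/K$. This gives
$$\Phi(\Delta_{\mathcal A}/K)\le\Phi(I-S)+\Phi(\Omega).$$
Since $\|\Delta_{\mathcal A}\|\le K$, the left side equals $|\Delta_{\mathcal A}|^2/K^2$. Inequality (9) completes the proof. ∎

**Drift in the absence of a teacher (proof of Theorem 1).**

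Consider a pattern that satisfies (a), so that (5) applies. Stationarity gives $G\,\mathrm Ee=0$, and hence $\mathrm Ee=0$. The covariance $\Sigma$ of $u$ solves (8). Thus $\mathrm E[eu^T]=F\Sigma$ and $\mathrm E|e|^2=\operatorname{Tr}S$. By Lemma 1,
$$\sum_{i>j}\Delta_{ij}\mathrm E[e_iu_j]=\operatorname{Tr}[(G-F^T)F\Sigma]=m-\operatorname{Tr}S\le-\psi .$$
This is (7).

Suppose that (b) holds too. Then $\boldsymbol\tau^{-1}GF=\boldsymbol\tau^{-1}F^TF$ has positive eigenvalues, so (8) has the unique solution $\Sigma=(F^TF)^{-1}$. The matrix $\mathrm E[eu^T]=F^{-T}$ is upper triangular, so its entries with $i>j$ vanish. Together with $\mathrm Ee=0$ and $\delta=e$, this shows that all drifts vanish.

Conversely, suppose that all drifts vanish. Let $\bar{\mathrm E}$ include the average over patterns. On the active set, $e-\delta=(V-W)u+(V^0-W^0)x$. Therefore
$$\bar{\mathrm E}|e-\delta|^2=\sum_{ij}(V-W)_{ij}\bar{\mathrm E}[(e_i-\delta_i)u_j]+\sum_{il}(V^0-W^0)_{il}\bar{\mathrm E}[(e_i-\delta_i)x_l]=0 .$$

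For each pattern, the covariance of the active potentials solves an equation of the form $A\Sigma+\Sigma A^T=2\boldsymbol\tau^{-1}$. It is nonsingular, because $\Sigma z=0$ would imply $z\cdot\boldsymbol\tau^{-1}z=0$. An affine function of these potentials that vanishes almost surely must then vanish identically. This proves (a).

Finally, average (7) over the patterns. The left side is zero, so $\psi=0$ for every pattern. This proves (b). ∎

**A test function for stable and unstable weights.**

For fixed weights and $\beta=0$, the error in (5) has generator
$$\mathcal Lf=-(Me)\cdot\nabla f+\operatorname{Tr}(N\nabla^2f),\qquad M=F\boldsymbol\tau^{-1}G,\quad N=F\boldsymbol\tau^{-1}F^T .$$

**Lemma 2.** *Let $\mathcal K$ be a compact set of weights $(W,B)$ and let $\alpha>0$. For each active set there is a smooth function $\chi(e;W,B)$, vanishing outside a fixed ball in $e$, such that on $\mathcal K$*
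$$m-|e|^2\le-\psi+\mathcal L\chi+\alpha(1+|e|^2).\tag{10}$$

*Proof.* For $\Lambda>0$, set
$$Q=\int_0^\Lambda(1-s/\Lambda)\exp(-M^Ts)\exp(-Ms)\,ds,\qquad q(e)=e\cdot Qe .$$
Integration by parts gives
$$M^TQ+QM=I-\frac1\Lambda\int_0^\Lambda\exp(-M^Ts)\exp(-Ms)\,ds\preceq I .$$
Hence $\mathcal Lq\ge g_\Lambda-|e|^2$, where $g_\Lambda=2\operatorname{Tr}(NQ)$.

Put $Y(s)=2\exp(-Ms)N\exp(-M^Ts)$. As $\Lambda\to\infty$, $g_\Lambda$ increases to $g_\infty=\int_0^\infty\operatorname{Tr}Y(s)\,ds$. We claim that $g_\infty\ge m+\psi$. This is clear if $g_\infty$ is infinite. Otherwise $Y(s)\to0$ along a sequence, and so $S=\int_0^\infty Y(s)\,ds$ solves $MS+SM^T=2N$. Then $F^{-1}SF^{-T}$ solves (8), and Lemma 1 gives the claim.

The continuous functions $\max(0,\,m+\psi-g_\Lambda)$ thus decrease pointwise to zero on $\mathcal K$. By Dini's theorem the convergence is uniform. Fix $\Lambda$ such that
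$$\mathcal Lq\ge m+\psi-|e|^2-\alpha/2\quad\text{on }\mathcal K .$$

It remains to cut off $q$. Choose $r\ge1$ with $r^2\ge\sup_{\mathcal K}(m+\psi)$. Take a smooth function $f_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $0<\alpha'\le1$, put
$$f(e)=f_0\big(\alpha'\log(|e|/r)\big),\qquad f(0)=1,\qquad \chi=fq .$$
Then $|e||\nabla f|+|e|^2|\nabla^2f|=O(\alpha')$. By the product rule,
$$|\mathcal L\chi-f\mathcal Lq|\le C_\Lambda\,\alpha'(1+|e|^2)$$
on $\mathcal K$, with $C_\Lambda$ independent of $\alpha'$.

Wherever $f<1$ we have $m+\psi-|e|^2\le0$. Hence $f\cdot(m+\psi-|e|^2)\ge m+\psi-|e|^2$ everywhere. Choosing $C_\Lambda\alpha'\le\alpha/2$ gives (10). ∎

**Energy balance of the plastic circuit.**

We now begin the proof of Theorem 2. We may assume $\varepsilon,\beta,\eta h\le1$ and $h\ge1$. After increasing $T$ by at most one, the horizon $T/\eta$ consists of whole presentations. Constants $C$ depend only on the fixed parameters, $R$ and $T$. Constants $C_\alpha$ may also depend on a tolerance $\alpha\in(0,1)$, to be chosen later.

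Let $J=\sum_{il}(W^0_{il})^2/(2\kappa^0_{il})$. Within a presentation, (2), (5) and Itô's formula give
$$d\sum_{i>j}\frac{\Delta_{ij}^2}{2\kappa_{ij}}=\eta\,(e\cdot Wu-u\cdot Be)\,dt,\qquad dJ=\eta\,e\cdot b\,dt,$$
$$d\,\tfrac12u\cdot\boldsymbol\tau u=\big[-u\cdot e+u\cdot Be+\beta u\cdot P(y-u)+m\big]dt+u\cdot(2\boldsymbol\tau)^{1/2}d\xi .$$
In $d(H+J)$ the terms containing $B$ cancel. Also $e\cdot(Wu+b-u)=-|e|^2$. Therefore
$$d(H+J)=\eta\big[m-|e|^2+\beta u\cdot P(y-u)\big]dt+d\mathcal M_1,\tag{11}$$
where $d\mathcal M_1=\eta\,u\cdot(2\boldsymbol\tau)^{1/2}d\xi$. The teacher term satisfies $u\cdot P(y-u)\le R^2/4$. Resetting cells between presentations can only decrease $H$.

Let $L_0$ be the bound on $H(0)+J(0)$ implied by $R$, and put $L=L_0+(n+R^2)T+3$. Let $\zeta$ be the first time at which one of the following occurs:

- $H+J\ge L$;
- $\eta\int_0^t|e|^2ds\ge L$;
- the total variation of $B$ is at least one;
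- $t=T/\eta$.

Before $\zeta$, all weights lie in a fixed compact set. The unit triangular matrices $F$ and $G$ then have bounded inverses. In particular $|u|\le C(1+|e|)$, and
$$\eta\int_0^\zeta(1+|u|^2+|e|^2)\,ds\le C.\tag{12}$$
The quadratic variation of $\mathcal M_1$ up to $\zeta$ is at most $C\eta$. By Doob's inequality, $\sup_{t\le\zeta}|\mathcal M_1|\le\alpha$ except with probability $C_\alpha\eta$.

**Input and top-down weights move slowly.**

In this step, sums run over the presentations with $t_{k+1}\le\zeta$. Integrating (5) over presentation $k$ gives
$$G_k\langle e\rangle_k=\beta P(y-\langle u\rangle_k)+\rho_k,\tag{13}$$
where
$$h\rho_k=-\boldsymbol\tau\,[u(t_{k+1}^-)-u(t_k)]+(2\boldsymbol\tau)^{1/2}[\xi(t_{k+1})-\xi(t_k)]_{\mathcal A} .$$
Let $\Xi_k=\sup_{t_k\le t\le t_{k+1}}|\xi(t)-\xi(t_k)|^2$, using all $n$ Brownian motions. For $s\in[t_k,t_k+1)$, equation (5) gives
$$|u(t_k)|\le|u(s)|+C\int_{t_k}^{t_k+1}(1+|u|)\,dt+C\,\Xi_k^{1/2}.$$
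Square this and average over $s$. Do the same for $u(t_{k+1}^-)$ on the last unit interval of the presentation. The result is
$$h^2|\rho_k|^2\le C\int_{t_k}^{t_{k+1}}(1+|u|^2)\,dt+C\,\Xi_k .$$

The $\Xi_k$ are independent, with means at most $Ch$ and variances at most $Ch^2$. The whole horizon contains $T/(\eta h)$ of them. By Chebyshev's inequality, $\eta$ times their sum is at most $C$, except with probability $C\eta h$. Put $\gamma=\beta+h^{-1/2}$. Using (12) and (13), we obtain
$$\eta h\sum_k|\rho_k|^2\le\frac Ch,\qquad \eta h\sum_k\langle1+|u|^2\rangle_k\le C,\qquad \eta h\sum_k|\langle e\rangle_k|^2\le C\gamma^2 .\tag{14}$$

By (2), (4) and the Cauchy–Schwarz inequality, the norms of the increments of $B$ and $W^0$ over whole presentations sum to at most $C\gamma$. Within one presentation, $W^0$ moves by at most $C\eta\int|e|\le C\sqrt{\eta h}$. Hence
$$|B(t)-B(0)|+|W^0(t)-W^0(0)|\le C(\gamma+\sqrt{\eta h}),\qquad t\le\zeta.\tag{15}$$
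The jumps of $B$ change $H$ by at most $C\gamma$ in total.

For small $\varepsilon_0$, the total variation of $B$ up to and including $\zeta$ is therefore below one. Integrating (11) also gives
$$(H+J)(\zeta)+\eta\int_0^\zeta|e|^2ds\le L-1 .$$
None of the first three stopping conditions holds at $\zeta$. Thus $\zeta=T/\eta$ outside the exceptional events.

By (15), $J$ is nearly constant. For all $t'\le t\le T/\eta$, equation (11) now yields
$$H(t)-H(t')\le\eta\int_{t'}^t(m-|e|^2)\,ds+2\alpha+C(\gamma+\sqrt{\eta h}).\tag{16}$$

**Dissipation of asymmetry (proof of Theorem 2(i)).**

Take $\chi$ from Lemma 2 for the compact set of weights above. There are only finitely many active sets, so all bounds are uniform in $\mathcal A$. Within a presentation $B$ is constant, and
$$de=F\,du-(\dot Wu+\dot W^0x)_{\mathcal A}\,dt .$$
On the support of $\chi$, both $e$ and $u$ are bounded by $C_\alpha$. There the teacher contributes a drift of size at most $C_\alpha\beta$, and the weights move at speed at most $C_\alpha\eta$. Itô's formula gives
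$$\eta\,d\chi=\eta(\mathcal L\chi+z)\,dt+d\mathcal M_2,\qquad |z|\le C_\alpha(\beta+\eta).$$
The martingale $\mathcal M_2$, accumulated over presentations and stopped at $\zeta$, has quadratic variation at most $C_\alpha\eta$. So $\sup|\mathcal M_2|\le\alpha$ except with probability $C_\alpha\eta$.

Integrate over each presentation that meets $[t',t]$. There are at most $T/(\eta h)$ such pieces, and each has a boundary term of size at most $C_\alpha\eta$. Hence
$$\Big|\eta\int_{t'}^t\mathcal L\chi\,ds\Big|\le C_\alpha(1/h+\beta+\eta)+2\alpha .$$
Insert (10) into (16) and use (12). This gives
$$H(t)-H(t')+\eta\int_{t'}^t\psi\,ds\le C\alpha+C_\alpha(\gamma+\sqrt{\eta h}).\tag{17}$$

Choose first $\alpha$ and then $\varepsilon_0$ so that the right sides of (15) and (17) are at most $\varepsilon/2$. The three exceptional events have total probability at most $C_0\eta h$.

It follows that $H\le R+1$ and $|B|\le R+1$ throughout. Thus $K\le K_*$, where $K_*$ depends only on the fixed parameters and $R$, and not on $T$ or $\varepsilon$. With $c=3/(10K_*^2)$ we have $\psi\ge c|\Delta_{\mathcal A}|^2$. This proves (i). ∎

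**Exponential decay (proof of Theorem 2(ii)).**

By (12) and (14), each $\Delta_{ij}^2$ has total variation at most $C$ over the horizon. On an interval $U$ of length $\Theta$, co-activity gives
$$\int_U\mathbf 1_{\{i,j\in\mathcal A\}}\Delta_{ij}^2\,ds\ \ge\ p\Theta\inf_U\Delta_{ij}^2\ \ge\ p\int_U\Delta_{ij}^2\,ds-\Theta\Big(\sup_U\Delta_{ij}^2-\inf_U\Delta_{ij}^2\Big).$$
Divide $[t',t]$ into such intervals and one shorter remainder. Summing over intervals and pairs gives
$$\eta\int_{t'}^t|\Delta_{\mathcal A}|^2ds\ge p\,\eta\int_{t'}^t|\Delta|^2ds-C\eta\Theta .$$
Moreover, by the definition of $H$ and (12),
$$\eta\int_{t'}^t|\Delta|^2ds\ge2\min_{ij}\kappa_{ij}\;\eta\int_{t'}^tH\,ds-C\eta .$$
After decreasing $\varepsilon_0$, inequality (17) therefore implies
$$H(t)-H(t')\le-\nu\eta\int_{t'}^tH\,ds+\varepsilon\qquad\text{for all }t'\le t\le T/\eta .$$

The bounded function $g(t)=H(t)-e^{-\nu\eta t}H(0)$ satisfies the same inequality, and $g(0)=0$. Suppose that $g(t)>0$. Let $t'$ approach $\sup\{s\le t:g(s)\le0\}$ through points at which $g\le0$. The integral of $g$ over $[t',t]$ has a nonnegative limit, so $g(t)\le\varepsilon$. This proves (ii). ∎

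**Learning as gradient descent (proof of Theorem 3).**

Fix $\varepsilon\le1/2$. The rate $\nu$ does not depend on the horizon in Theorem 2, so we can choose $T_1\ge1$ with $e^{-\nu T_1}\le1/2$. Divide time into blocks of whole presentations, each with length between $T_1/\eta$ and $(T_1+1)/\eta$. At most $C/\beta$ blocks begin before $t_*$. In this proof $C$ may depend on $p$, but not on $\varepsilon$.

Apply Theorem 2 to these blocks in turn, conditionally on the past. Each block ends with
$$H_{\rm end}\le H_{\rm start}/2+\varepsilon\le R,$$
so the hypotheses hold again for the next block that begins before $t_*$. The total probability of failure is at most $CC_0\eta h/\beta$, which tends to zero. Outside this event, (14) and (15) hold on every block, and $H\le2^{-l}R+3\varepsilon$ throughout block $l=0,1,\dots$.

Thus $|\Delta|\le C\sqrt\varepsilon$ after a number $l_0$ of blocks that depends only on $R$ and $\varepsilon$. For small $\beta$, these $l_0$ blocks end before $T_0/(\eta\beta)$. This proves the first limit.

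During the first $l_0$ blocks, $\theta$ moves by $o(1)$, by (15). The gradient term over these blocks is $O(l_0\beta)=o(1)$ as well.

Now consider presentation $k$ in a later block. Let $b_k=b(t_k)$. The feedforward network with weights $\theta(t_k)$ has response and backprop error
$$\bar u_k=G_k^{-T}b_k,\qquad e^{\rm bp}_k=G_k^{-1}P(y-\bar u_k).$$
Both are bounded by $C$. The identity $e=Fu-b$ can be rewritten as
$$G_k^T(u-\bar u_k)=e+\Delta_{\mathcal A}u+(b-b_k).$$
For a sequence indexed by the presentations of one block, write $\|f\|_*^2=\eta h\sum_k|f_k|^2$. Average the last identity over each presentation. Using (14), $|\Delta|\le C\sqrt\varepsilon$ and $|b-b_k|\le C\sqrt{\eta h}$, we obtain
$$\|\langle u\rangle-\bar u\|_*\le C\sqrt\varepsilon+o(1).$$

Equation (13) gives
$$\langle e\rangle_k-\beta e^{\rm bp}_k=G_k^{-1}\big[\beta P(\bar u_k-\langle u\rangle_k)+\rho_k\big].$$
Since $\|\rho\|_*\le Ch^{-1/2}=o(\beta)$, it follows that
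$$\|\langle e\rangle-\beta e^{\rm bp}\|_*\le\beta\,\big(C\sqrt\varepsilon+o(1)\big).$$

On the existing connections, the increment of $\theta$ over presentation $k$ is
$$\eta h\,\mathsf K\big(\langle e\rangle_k\langle u\rangle_k^T,\ \langle e\rangle_kx^T\big).$$
By (6), the corresponding gradient step is
$$-\eta h\beta\,\mathsf K\nabla\ell_{t_k}(\theta(t_k))=\eta h\beta\,\mathsf K\big(e^{\rm bp}_k\bar u_k^T,\ e^{\rm bp}_kx^T\big).$$
The two estimates above and the Cauchy–Schwarz inequality show that the norms of their differences sum to at most $\beta(C\sqrt\varepsilon+o(1))$ in each block, uniformly over blocks. Over all $C/\beta$ blocks, the sum is at most $C\sqrt\varepsilon+o(1)$.

Finally, $\nabla\ell$ is Lipschitz on bounded sets for each active set, and $\theta$ moves by at most $C\sqrt{\eta h}$ within a presentation. Replacing the sum of gradient steps by the integral therefore costs $o(1)$, and so does a last incomplete presentation. Since $\varepsilon$ was arbitrary, the second limit follows. ∎
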